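\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\realset}{\mathbb{R}}
\newcommand{\convex}{\mathcal{C}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\cg}{\mathbf{cg}}
\newcommand{\dotprod}[2]{\langle #1,#2\rangle}

\begin{document}

\title{From a Tangent and a Chord to the Generalized Partition of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cutting-plane methods rely on the fact that a hyperplane passing near the
center of gravity of a convex body leaves a large volume on each side. Louche
and Ralaivola quantified this by symmetrizing the body and comparing it with a
cone. We prove their theorem in a few lines, using only that one concave
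function lies below its tangent and above its chord. The same computation gives
the best possible bound under their hypothesis. We also point out the
corrections that the printed statement needs.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
We show that the Generalized Partition theorem of Louche and
Ralaivola~\cite{LR15} can be proved without constructing any auxiliary body.
This theorem extends Gr\"unbaum's inequality~\cite{Grunbaum60} to cuts that miss
the center of gravity, and it supports the use of approximate centers in active
learning.

The setting is as follows. Let $\convex\subset\realset^d$, $d\geq2$, be a convex
body, i.e.\ a compact convex set with nonempty interior. Its volume is $V$ and
its center of gravity is $\cg(\convex)\doteq V^{-1}\int_\convex w\,dw$. A
hyperplane with unit normal $x$ meets the interior of $\convex$. We place the
origin on this hyperplane and write
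\[
\convex^+\doteq\{w\in\convex:\dotprod{x}{w}\geq0\}.
\]
The section of $\convex$ by the hyperplane has $(d-1)$-dimensional volume $A>0$.
The heights $\dotprod{x}{w}$ of the points of $\convex$ fill an interval
$[-H_-,H_+]$, with $H_-,H_+>0$. The problem is to bound $\vol(\convex^+)/V$ from
below, knowing that a step of prescribed length in the direction $x$ takes
$\cg(\convex)$ into $\convex^+$.

\subsection{Related Works}
The only earlier proof of the theorem that we know of is the one
in~\cite[Theorem~4]{LR15}. Following~\cite{Grunbaum60}, it symmetrizes
$\convex$, builds a cone with the same volume on each side of the cut, and
compares the centers of gravity of the corresponding pieces. It then introduces
a second cut and estimates the radius and the height of the cone. It uses
Gr\"unbaum's construction and not just his inequality, so a shorter proof of that
inequality cannot simply be substituted into it.

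For cuts through the center of gravity, short proofs are known, and we borrow
from them. Lov\'asz and Vempala~\cite[Lemma~5.4]{LV07} and Brunel, Ohta and
Serres~\cite[Lemma~3.1]{BOS24} bound a concave transform of a distribution
function by its tangent at the mean. The shortest proof we know, and the closest
to ours, is that of Fradelizi, Langharst, Liu, Mar\'in Sola and
Tang~\cite[Lemma~2.1]{FLLMT25}, who apply Jensen's inequality to this transform.
The idea of averaging it, which we use in~\eqref{eq:mean}, is taken from their
work.

Other bounds for off-center cuts measure the offset in other units. Bertsimas
and Vempala~\cite{BV04} use the distance in isotropic position. Shyntar and
Yaskin~\cite{SY21} in the plane, and Letwin and Yaskin~\cite{LY24} in every
dimension, use the support function. The latter treat the side containing the
center with Gr\"unbaum's inequality and a chord of the function $\varphi$ defined
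below. For the other side, which is the one at issue here, they use
symmetrization and a minimization over double cones.

Our contribution is to take the tangent \emph{at the cut} instead of at the
center. Its slope accounts for the factor $V/A$ in the step length
of~\cite{LR15}, and one chord accounts for the factor involving $H_+/H_-$. The
whole theorem thus costs one chord inequality more than the proof
in~\cite{FLLMT25} of its central case.

\subsection{Outline}
Section~\ref{sec:background} introduces the concave function.
Section~\ref{sec:results} proves the theorem, derives the optimal bound, and
compares our statement with the printed ones. The only geometric tool is the
Brunn--Minkowski inequality, whose classical proof is recalled in the Appendix.

\section{Background}
\label{sec:background}
Everything in this section is standard; see, e.g.,
\cite[Section~7.1]{Schneider14} and~\cite[Lemmas~1 and~2]{LY24}.

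\subsection{The Brunn--Minkowski Inequality}
For convex bodies $K,L\subset\realset^n$ and $\theta\in[0,1]$,
\begin{multline}
\label{eq:bm}
\vol\big((1-\theta)K+\theta L\big)^{1/n}\\
\geq(1-\theta)\vol(K)^{1/n}+\theta\vol(L)^{1/n}.
\end{multline}
The proof in~\cite{LR15} also depends on~\eqref{eq:bm}, which is what makes the
symmetrized body convex.

\subsection{Caps and Sections}
\begin{definition}[Cap Profile]
For $t\in[-H_-,H_+]$, let
$\convex_t\doteq\{w\in\convex:\dotprod{x}{w}\geq t\}$. The \emph{cap profile} of
$\convex$ is
\[
\varphi(t)\doteq\big(\vol(\convex_t)/V\big)^{1/d}.
\]
\end{definition}

The profile decreases continuously from $\varphi(-H_-)=1$ to $\varphi(H_+)=0$.
It is \emph{concave} by~\eqref{eq:bm}, because the convexity of $\convex$ gives
\[
(1-\theta)\convex_t+\theta\convex_{t'}\subseteq\convex_{(1-\theta)t+\theta t'}.
\]
The same inclusion holds for sections. So if $A(t)$ is the volume of the section
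at height $t$, then $A(t)^{1/(d-1)}$ is concave, hence continuous, on
$(-H_-,H_+)$. By Fubini's theorem, $\varphi$ is continuously differentiable
there, with
\begin{equation}
\label{eq:density}
-(\varphi^d)'(t)=A(t)/V.
\end{equation}
This is the probability density of the height of a uniform point of $\convex$.
Its mean is $\dotprod{x}{\cg(\convex)}$.

\section{Results}
\label{sec:results}
We first prove the theorem and then examine its limits. Throughout,
$c\doteq d/(d+1)$.

\subsection{A Tangent and a Chord Give the Theorem}
The step $\Lambda$ below is that of~\cite[Theorem~4]{LR15}, where the dimension
is written $n+1$ and $A$ is written as the volume of an $n$-dimensional ball.

\begin{theorem}[Generalized Partition of Convex Bodies]
\label{th:main}
Let $\lambda\in[0,1]$ and
\begin{equation}
\label{eq:step}
\Lambda\doteq\lambda c\,\frac{d\,V}{A}
\left[\frac{H_+}{(d+1)H_-}\right]^{d-1}.
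\end{equation}
If $\cg(\convex)+\Lambda x\in\convex^+$, then
\[
\vol(\convex^+)/V\geq c^d(1-\lambda)^d\geq e^{-1}(1-\lambda)^d.
\]
\end{theorem}

\begin{proof}
Let $q\doteq\varphi(0)\in(0,1)$, so that $q^d=\vol(\convex^+)/V$.
By~\eqref{eq:density}, the slope of $\varphi$ at $0$ is $-s$, where
$s\doteq A/(d\,Vq^{d-1})$.

\emph{The tangent.} By concavity, $\varphi(t)\leq q-st$. Integrate this against
the density~\eqref{eq:density}, substituting $u=\varphi(t)^d$ on the left:
\begin{equation}
\label{eq:mean}
c=\int_0^1u^{1/d}\,du\leq q-s\dotprod{x}{\cg(\convex)}\leq q+s\Lambda.
\end{equation}
The last inequality comes from the hypothesis.

\emph{The chord.} The graph of $\varphi$ lies above the segment from $(-H_-,1)$
to $(H_+,0)$. Hence $q\geq H_+/(H_++H_-)$, that is,
$H_+/(qH_-)\leq1/(1-q)$. Since $1/(d+1)=1-c$ and $\lambda\geq0$, we obtain
\begin{equation}
\label{eq:key}
\begin{split}
c-q\leq s\Lambda&=\lambda c\left[\frac{(1-c)H_+}{qH_-}\right]^{d-1}\\
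&\leq\lambda c\left[\frac{1-c}{1-q}\right]^{d-1}.
\end{split}
\end{equation}

If $q<c$, the last bracket is less than $1$, so $q\geq c(1-\lambda)$. If
$q\geq c$, this holds trivially. Take $d$-th powers and use
$c^{-d}=(1+1/d)^d\leq e$.
\end{proof}

Gr\"unbaum's inequality was not used: it is the case $\lambda=0$. One may also
see why no cone is needed. The comparison cone of~\cite{LR15} has height $1/s$,
and its cap profile is the tangent $q-st$. The single inequality
$\varphi(t)\leq q-st$ therefore replaces the symmetrization, the construction of
the cone and both comparisons of centers of gravity.

\subsection{The Same Inequality Gives the Optimal Bound}
Inequality~\eqref{eq:key} holds for every $\lambda\geq0$. Solving it for $q$
determines exactly what the hypothesis guarantees.

\begin{proposition}[Optimal Bound]
\label{prop:optimal}
Let $0\leq\lambda<(d+1)^{d-1}$, let $\Lambda$ be given by~\eqref{eq:step}, and
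let $y\in[1,d+1)$ be the solution of $y^{d-1}(y-1)=\lambda d$. If
$\cg(\convex)+\Lambda x\in\convex^+$, then
\[
\frac{\vol(\convex^+)}{V}\geq\left(1-\frac{y}{d+1}\right)^d.
\]
Equality is attained for each such $\lambda$.
\end{proposition}

\begin{proof}
With $z\doteq(d+1)(1-q)$, inequality~\eqref{eq:key} reads
$z^{d-1}(z-1)\leq\lambda d$. The left side is strictly increasing for $z\geq1$,
so $z\leq y$, which is the bound.

For equality, take a right circular cone with axis $\realset x$, with its base
at height $-y/(d+1)$ and its apex at height $1-y/(d+1)$. Then
$\varphi(t)=H_+-t$, so $z=y$, $s=1$, and the tangent and chord inequalities are
equalities. They give $\cg(\convex)=(q-c)x$ and
$\Lambda=\lambda c\,y^{1-d}=c-q$. Hence
$\cg(\convex)+\Lambda x=0\in\convex^+$.
\end{proof}

For instance, Theorem~\ref{th:main} says nothing at $\lambda=1$. There we have
$y\leq2$, because $2^{d-1}\geq d$, so $\convex^+$ still holds a fraction at least
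$\big(\frac{d-1}{d+1}\big)^d$ of the volume.

\subsection{Relation to the Printed Statements}
\label{sec:printed}
The result appears twice in~\cite{LR15}: in abridged form as Theorem~2, and with
explicit constants as Theorem~4, which is the form proved there. The printed
statements differ from Theorem~\ref{th:main} in three ways. In each case, the
literal reading either follows from Theorem~\ref{th:main} or is false. Our
counterexamples use the cube
\[
Q_b\doteq[b-1,b]\times[-\tfrac12,\tfrac12]^{d-1},\qquad 0<b<1,
\]
with $x$ the first basis vector. Here $V=A=1$, $\vol(Q_b^+)=b$ and
$\cg(Q_b)=(b-\frac12)x$.

\emph{a) The sign of $H_-$.} It is printed as a minimum of heights, which is
negative, whereas the proof in~\cite{LR15} defines it as a distance, as we do.
For $\lambda\in[0,1]$, the printed sign either leaves $\Lambda$ unchanged or
makes it nonpositive. Whenever $\Lambda\leq0$, the hypothesis forces
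$\cg(\convex)\in\convex^+$, and the case $\lambda=0$ of Theorem~\ref{th:main}
gives $\vol(\convex^+)/V\geq c^d$. Both readings are thus covered.

\emph{b) The range of $\lambda$.} The printed statements allow any real
$\lambda$, although the argument in~\cite{LR15} needs $0\leq\lambda\leq1$.
Neither restriction can be dropped. For $d=4$ and the cube $Q_{5/8}$,
formula~\eqref{eq:step} gives $\Lambda=16\lambda/135$. The hypothesis
$0\leq\frac18+\Lambda\leq\frac58$ holds for $\lambda=-1$ and for $\lambda=3$,
yet in both cases $e^{-1}(1-\lambda)^4=16/e>1$.

\emph{c) The abridged step.} Theorem~2 of~\cite{LR15} writes
$\Lambda=\lambda\Theta_dVH_+/(R^dH_-)$, where $\Theta_d$ is an unspecified
constant and $R$ is the radius of a $(d-1)$-dimensional ball of volume $A$. To
agree with~\eqref{eq:step}, this should read
\[
\Lambda=\lambda\Theta_dV\left[\frac{H_+}{RH_-}\right]^{d-1}.
\]
If the printed expression is nonpositive, a) applies. If it is positive, the
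statement is false whatever the value of $\Theta_d$, because the expression does
not change when the body is dilated. Indeed, take $\lambda=\frac12$ and
$b<e^{-1}2^{-d}$, and dilate $Q_b$ by the factor $\Lambda/(\frac12-b)$. The
center of gravity becomes $-\Lambda x$, so the hypothesis holds, but the volume
fraction is still $b$.

\section{Conclusion and Future Directions}
\label{sec:conclusion}
The Generalized Partition theorem follows from two linear bounds on the cap
profile. Both are exact for a cone, which is why they also give the optimal
estimate. The step~\eqref{eq:step} depends on the cut through $A$, $H_+$ and
$H_-$. For active learning, it would be useful to know how well these quantities
can be estimated from the samples already drawn to approximate the center of
gravity, so that Proposition~\ref{prop:optimal} could certify a query before its
label is requested.

\appendix
For completeness, we recall the proof of~\eqref{eq:bm} due to Kneser and S\"uss
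(see~\cite[Section~7.1]{Schneider14}). With it, the paper depends on nothing
beyond calculus.

\begin{proof}[Proof of~\eqref{eq:bm}]
We use induction on $n$. For $n=1$, lengths of intervals add. Let $n\geq2$.
Rescaling $K$ and $L$, and changing $\theta$ accordingly, it suffices to show
that $M\doteq(1-\theta)K+\theta L$ has volume at least $1$ when
$\vol(K)=\vol(L)=1$.

Fix a direction. For $u\in(0,1)$, let $k(u)$ and $\ell(u)$ be the heights below
which $K$ and $L$ have volume $u$, and let $f(u),g(u)>0$ be the volumes of their
sections at these heights. As in Section~\ref{sec:background},
inequality~\eqref{eq:bm} in dimension $n-1$ makes section volumes continuous at
interior heights, so $k'=1/f$ and $\ell'=1/g$.

The section of $M$ at height $h\doteq(1-\theta)k+\theta\ell$ contains the
corresponding combination of the two sections. By the induction hypothesis and
the arithmetic--geometric mean inequality, its volume is at least
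$f^{1-\theta}g^\theta$. The latter inequality also gives
\[
h'=\frac{1-\theta}{f}+\frac{\theta}{g}\geq\frac{1}{f^{1-\theta}g^\theta}.
\]
Therefore $\vol(M)\geq\int_0^1f^{1-\theta}g^\theta h'\,du\geq1$.
\end{proof}

\end{document}
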